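# Distribution Free Domain Generalization with Fewer Domains than Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing bounds for kernel domain generalization with $c$ classes need more than $c$ source domains when each class has a score function of bounded norm. We determine how many are really needed when the classes are balanced and the classifier may depend on the unlabeled target sample. The best margin risk is attainable, for all norm bounds and all distributions of the domains, if and only if the number of domains outgrows the message length of every constant-query locally decodable code of length at most $c/2$. At a fixed small excess risk, the required number is therefore at most $c^{1-\gamma}$ for some $\gamma>0$, and exceeds every power of $\log c$. Twice the best margin risk is attainable if and only if the number of domains outgrows $\log c$. Both procedures standardize the class weights within each domain so that no class can dominate it.

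## 1. Introduction

In domain generalization (DG), a classifier is trained on $m$ randomly drawn source domains and applied to a new one (Blanchard et al., 2011). The target plays no part in training, although the trained classifier receives the target's empirical covariate distribution as an input. Domains are usually much harder to collect than observations, so a central question is how large $m$ must be.

For $c$ balanced classes, Tong et al. (2023) proposed standardizations that prevent a few domains or classes from dominating the training. They gave a margin bound containing the term $\sqrt{c/m}$, which leads to the condition $m/c\to\infty$. The closest sharper analysis is that of Deshmukh et al. (2019). Their bound is polylogarithmic in $c$ under a fixed Frobenius norm constraint, but that constraint lets only boundedly many classes attain a fixed margin. With a norm bound for each class, their bound is again of order $\sqrt{c/m}$, up to logarithms. Dwork et al. (2025) characterized the number of domains by a shattering dimension, for the different goal of finding one hypothesis that is accurate on most domains. To our knowledge, no published guarantee competes with the best margin risk when $m=o(c)$.

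The obstacle is class dominance. A single class can absorb an entire unseen domain without affecting any source domain, so uniform convergence fails when $m=o(c)$. We show that standardization removes this obstacle, and we identify exactly the difficulty that remains.

Specifically, let $K_q(c)$ be the largest number of bits that a $q$-query locally decodable code (LDC) can store in $c/2$ positions. The condition $m/c\to\infty$ is replaced by the necessary and sufficient condition

$$m/K_q(c)\to\infty\quad\text{for every } q .$$

No logarithmic factor is lost, and one observation per class and domain is enough. If twice the best margin risk is acceptable, the exact condition becomes $m/\log c\to\infty$.

Briët et al. (2017) related LDCs to uniform laws of large numbers for smooth functions on the Boolean cube, and we use one of their lemmas. Their theory does not apply directly, since a multi-class margin involves all $c$ classes and any one class can control it. Our main step reduces learning to comparisons among boundedly many classes. As in Brukhim et al. (2022) and Cohen et al. (2025), we learn a short list of labels and then select from it. The list is built from multiplicative updates against distinguishers (Trevisan et al., 2009), a comparison bound from stable lotteries (Cheng et al., 2019), and a balancing projection of the kind used by Asano et al. (2020).

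Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states the main theorems, and Section 5 concludes. All proofs are in the supplementary material (SM) after the references.

## 2. Framework of the multi-class DG problem

Write $[c]=\{1,\dots,c\}$, with $c\ge2$, and let $I(\cdot)$ be the indicator function. Coordinate vectors are denoted by $\boldsymbol e_j$, logarithms are natural, and suprema and selections are taken to be measurable.

### 2.1. Minimax excess risk

Each domain supplies a sample $\mathcal D=\{(\tilde{\boldsymbol x}_i,y_i)\}_{i=1}^n$, where $y_i\in[c]$ and $n$ is a multiple of $c$. The extended covariate is $\tilde{\boldsymbol x}_i=(\hat P_X,\boldsymbol x_i)$, with $\hat P_X$ the empirical distribution of $\boldsymbol x_1,\dots,\boldsymbol x_n$.

**Assumption 1.** The $m$ source samples and the target sample are independent with a common law $\mathscr P$. No class has more than $\kappa n/c$ observations in a sample, for a fixed $\kappa\ge1$. The kernel $\bar k$ on extended covariates has a feature map $\phi$ with $\|\phi\|\le1$.

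Dependence within a sample is unrestricted. The main example is the *balanced model*, which has $\kappa=1$ and is the sampling design in Theorem 1 of Tong et al. (2023). There a domain is a random $c$-tuple of class-conditional distributions, and its sample consists of $n/c$ independent draws from each, listed in random order. We impose no shape condition on the law of the domains.

We scale the margin parameter to one. The scoring functions and their margins are

$$\mathcal G_B=\{g(\tilde{\boldsymbol x},j)=\langle \boldsymbol w_j,\phi(\tilde{\boldsymbol x})\rangle:\ \max_j\|\boldsymbol w_j\|\le B\},\qquad r_g(\tilde{\boldsymbol x},y)=g(\tilde{\boldsymbol x},y)-\max_{j\ne y}g(\tilde{\boldsymbol x},j).$$

Let $\psi(u)=\min(1,\max(0,u))$, so that $\ell=1-\psi$ is the usual margin loss. Put

$$R_\ell(g)=E\,\frac1n\sum_{i=1}^n\ell(r_g(\tilde{\boldsymbol x}_i,y_i)),\qquad R_B^*=\inf_{g\in\mathcal G_B}R_\ell(g).$$

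A procedure $\hat f$, possibly randomized, receives the labeled source samples and then labels the target covariates. It need not belong to $\mathcal G_B$. Its risk $R(\hat f)$ is the expected fraction of target observations that it misclassifies.

**Definition 1** (minimax excess risk). For $\alpha\ge1$,

$$\mathcal E_\alpha(c,m,B)=\sup_{\bar k}\ \inf_{\hat f}\ \sup_{\mathscr P}\ \big[R(\hat f)-\alpha R_B^*\big]_+ .$$

A margin bound combined with empirical margin risk minimization controls $\mathcal E_1$. None of our constants depends on $n$. The next example shows that this usual route cannot work with $m=o(c)$.

**Example 1** (a dominant class). Use the linear kernel and a domain index $t$ uniform on $[c]$. In domain $t$, class $j$ is a point mass at $(\boldsymbol e_j,\boldsymbol e_t)/\sqrt2$. Let $\boldsymbol w_j=\sqrt2(\boldsymbol e_j,2u_j\boldsymbol e_j)$, where $u_j$ indicates that domain $j$ is absent from the sources. The empirical margin risk is zero. On an unseen domain $t$, however, every observation is assigned to class $t$. The risk is at least $(1-m/c)(1-1/c)$.

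### 2.2. Locally decodable codes

**Definition 2** (LDC). A map $\mathsf C:\{\pm1\}^K\to\{\pm1\}^N$ is a $(q,\delta,\eta)$-LDC if each $t\in[K]$ has a randomized decoder with the following property. Given any word within Hamming distance $\delta N$ of any codeword $\mathsf C(\sigma)$, it reads at most $q$ positions nonadaptively and returns $\sigma_t$ with probability at least $1/2+\eta$. For $q\ge2$, let $K_q(c)$ be the largest message length $K$ of a $(q,1/q,1/q)$-LDC of length $N\le c/2$.

The number $K_q(c)\ge1$ is nondecreasing in both arguments. Katz & Trevisan (2000) proved that $K_q(c)=O(c^{1-1/q})$ for fixed $q$. In the other direction, Efremenko (2012) constructed three-query binary LDCs with constant $\delta,\eta$ whose message length exceeds every power of $\log N$. Ball et al. (2026, Theorem 3) improved the length of such codes to $N\le\exp\exp\{O((\log\log K)^2)\}$. Whether constant $q,\delta,\eta$ allow polynomial length is open.

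## 3. Distribution free standardization

### 3.1. Standardized class weights

Our procedures attach to the covariates of a sample a matrix of class weights from

$$\mathcal S=\Big\{\boldsymbol P\in[0,\infty)^{n\times c}:\ \sum_jP_{ij}\le1\ \ \forall i,\quad \sum_iP_{ij}\le\kappa n/c\ \ \forall j\Big\}.$$

The column constraint rules out a dominant class. The set $\mathcal S$ is convex, is closed under decreasing entries, and contains the label matrix $Y_{ij}=I(y_i=j)$.

For nonnegative matrices, define

$$\mathrm{KL}(\boldsymbol Q,\boldsymbol P)=\frac1n\sum_{i,j}\Big(Q_{ij}\log\frac{Q_{ij}}{P_{ij}}-Q_{ij}+P_{ij}\Big),$$

a sum of nonnegative terms. The *standardization* $\Pi(\boldsymbol P)$ minimizes $\mathrm{KL}(\cdot,\boldsymbol P)$ over $\mathcal S$. It has the same support as $\boldsymbol P$, because $u\log u$ has slope $-\infty$ at zero. Its first order condition gives the Pythagorean inequality

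$$\mathrm{KL}(\boldsymbol Q,\Pi(\boldsymbol P))\le \mathrm{KL}(\boldsymbol Q,\boldsymbol P)\qquad\text{for all }\boldsymbol Q\in\mathcal S.\tag{1}$$

**Definition 3** (list). A list of level $L$ maps the covariates of a sample to a matrix $\boldsymbol A\in\{0,1\}^{n\times c}$ with $e^{-L}\boldsymbol A\in\mathcal S$. Row $i$ marks the candidate labels of observation $i$.

### 3.2. List reduction

The list of all labels has level $\log c$. We halve the level repeatedly, keeping most of the true labels that any $g\in\mathcal G_B$ identifies with a margin.

Fix $\varepsilon\in(0,1)$ and $k=\lceil2/\varepsilon\rceil$. For $\boldsymbol P\in\mathcal S$ with row sums $|P_i|$, draw independent competitors $J_1,\dots,J_k$ for observation $i$. Each equals $j$ with probability

$$\pi_{ij}=P_{ij}/\max(|P_i|,1/L),$$

and is otherwise a dummy label with score $-\infty$. Define

$$U_{ij}(g,\boldsymbol P)=E\,\psi\big(g(\tilde{\boldsymbol x}_i,j)-\max_{l\le k}g(\tilde{\boldsymbol x}_i,J_l)\big).$$

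Among $k+1$ exchangeable labels, a given one is the strict winner with probability at most $1/(k+1)$. Using this when $|P_i|\ge1/L$, and $U_{ij}\le1$ otherwise, gives

$$\sum_jP_{ij}U_{ij}(g,\boldsymbol P)\le \varepsilon|P_i|/2+1/L.\tag{2}$$

Thus a score under which true labels often beat the competitors reveals where more weight is needed.

> **Algorithm 1: List reduction**
>
> **Input:** a list $\boldsymbol A$ of integer level $L$, and $L^2M$ source samples. Set $\boldsymbol P_1=e^{-L}\boldsymbol A$.
>
> For $t=1,\dots,L^2$:
>
> 1. Let $\mathcal I_t=\{i:(P_t)_{i,y_i}>0\}$ and $F_t(g)=n^{-1}\sum_{i\in\mathcal I_t}U_{i,y_i}(g,\boldsymbol P_t)$. Choose $g_t\in\mathcal G_B$ to maximize, within $1/L$, the average of $F_t$ over $M$ fresh source samples.
> 2. Multiply each $(P_t)_{ij}$ by $\exp\{U_{ij}(g_t,\boldsymbol P_t)-\varepsilon\}$ and apply $\Pi$. Call the result $\boldsymbol Q_t$.
> 3. Mark the entries of $\boldsymbol Q_t$ that are at least $e^{-L/4}$. Set them to zero to obtain $\boldsymbol P_{t+1}$.
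>
> **Output:** for $\tau$ uniform on $[L^2]$, the list $\boldsymbol A'$ of entries marked in the rounds $t<\tau$.

Training determines only the $g_t$ and $\tau$. Given these, Steps 2 and 3 can be evaluated on any unlabeled sample. The observations whose true label lies in $\boldsymbol A$ but not in $\boldsymbol A'$ are exactly those in $\mathcal I_\tau$. We call them *dropped*.

**Proposition 1.** *There are $q,C,L_0$, depending only on $\varepsilon,B,\kappa$, with the following property. If $L_0\le L\le2\log c$ and $M=\lceil CK_q(c)/L^3\rceil$, then $\boldsymbol A'\le\boldsymbol A$ is a list of level $L/2$. Moreover, on an independent sample and for every $g\in\mathcal G_B$,*

$$E\,\frac1n\sum_{i\in\mathcal I_\tau}\psi(r_g(\tilde{\boldsymbol x}_i,y_i))\le5\varepsilon\,E\frac{|\mathcal I_\tau|}{n}+\frac9L.\tag{3}$$

The main term in (3) is proportional to the fraction dropped. An observation is dropped at most once, so these terms sum to at most $5\varepsilon$ over any number of reductions. The full procedure reduces the level to a constant, fits one more score on fresh domains, and predicts the listed label with the highest score.

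## 4. Generalization bounds

Our main result characterizes the number of domains needed to attain the best margin risk.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For all $\varepsilon,B>0$ there are $q$ and $C$, depending only on $\varepsilon,B,\kappa$, such that $\mathcal E_1(c,m,B)\le\varepsilon$ whenever $m\ge CK_q(c)$.*

*(b) If a $(q,\delta,\eta)$-LDC has message length $K$ and length at most $c/2$, then for $B\ge3(q+1)^{3/2}$,*

$$\mathcal E_1(c,m,B)\ge\frac{\delta\eta^2}{8q\,4^q}\min\Big(1,\sqrt{K/m}\Big).$$

*Consequently, for $m=m(c)$ and $c\to\infty$,*

$$\mathcal E_1(c,m,B)\to0\ \text{ for every }B\quad\Longleftrightarrow\quad m/K_q(c)\to\infty\ \text{ for every }q.$$

Let $m^*(c,B,\varepsilon)$ be the least $m$ with $\mathcal E_1(c,m,B)\le\varepsilon$. Inserting the bounds quoted in Section 2.2 gives the following.

**Corollary 1.** *There are absolute constants $a_0,\varepsilon_0>0$ such that, for fixed $B\ge24$ and $\varepsilon\le\varepsilon_0$, some $\gamma>0$ and all large $c$,*

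$$\exp\exp\big(a_0\sqrt{\log\log c}\,\big)\le m^*(c,B,\varepsilon)\le c^{1-\gamma}.$$

*Moreover, $m^*(c,B,\varepsilon)\le c^{o(1)}$ for all fixed $B,\varepsilon$ if and only if no infinite family of LDCs with constant $q,\delta,\eta$ has polynomial length.*

So the condition $m/c\to\infty$ is unnecessary, but no condition polylogarithmic in $c$ can replace it. Allowing a factor of two changes the answer.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) For all $\varepsilon,B>0$ there is $C=C(\varepsilon,B,\kappa)$ with $\mathcal E_2(c,m,B)\le\varepsilon+C\sqrt{(\log c)/m}$.*

*(b) Let $\alpha\ge1$ and let $H\ge16\alpha$ be an even integer. For $B\ge8H$ and $c\ge H$,*

$$\mathcal E_\alpha(c,m,B)\ge\frac1{32}\min\Big(1,\frac{\lfloor\log c/\log H\rfloor}{m}\Big).$$

*Consequently, for each $\alpha\ge2$ and $c\to\infty$, we have $\mathcal E_\alpha(c,m,B)\to0$ for every $B$ if and only if $m/\log c\to\infty$.*

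Both lower bounds hold in the balanced model, for every sample size $n$, with the Gaussian product kernel. Extra observations per domain therefore cannot replace the missing domains. The proof of Theorem 1(a) uses the kernel only through covering numbers. It applies unchanged when each class draws its score from any function class with uniformly bounded $L_1$ covering numbers.

## 5. Conclusion

We have found necessary and sufficient conditions on the number of domains for distribution free multi-class DG with balanced classes. Standardization brings this number polynomially below the number of classes. Attaining the best margin risk costs as many domains as a constant-query LDC can store bits, while attaining twice that risk costs order $\log c$.

The results are statistical. The constants are very large, the maximizations in Algorithm 1 are not claimed to be efficient, and the lower bounds use covariates of dimension $O(c)$. The growth of $K_q(c)$ is an open problem in coding theory, which Theorem 1 shows cannot be avoided here. We also leave open the exact conditions for $1<\alpha<2$.

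---

# Supplementary Material

Throughout, $\varepsilon\in(0,1)$.

## A. Rademacher complexity of local functions

Let $\Sigma=\{0,1\}^a$. An *$r$-local function* on $\Sigma^N$ is given by a finite sum

$$F(z)=\sum_\omega\nu(\omega)f_\omega(z_{S_\omega}),\qquad \nu\ge0,\quad |f_\omega|\le1,\quad S_\omega\subset[N],\quad 1\le|S_\omega|\le r.$$

Its *load* is $\Lambda(F)=N\sum_{j\le N}\nu(j\in S_\omega)^2$. For functions $F_1,\dots,F_M$ and independent fair signs $\sigma_s$, write

$$\mathrm{Rad}(F)=E_\sigma\sup_z\sum_{s=1}^M\sigma_sF_s(z).$$

We use the following published result.

**Fact** (Briët et al., 2017, Lemma 1.11). Suppose a map $\{\pm1\}^M\to\{\pm1\}^N$ has $r$-query nonadaptive decoders, each of which reads any given position with probability at most $1/N$. Suppose that, on uncorrupted codewords, they succeed with probability at least $1/2+\eta$ on average over a uniform message and a uniform index. Then there is an $(r,\Omega(\eta),\Omega(\eta))$-LDC of length $N$ and message length $\Omega(\eta^2M/\log(1/\eta))$.

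The first lemma adapts their argument to larger alphabets and uneven loads.

**Lemma 1.** *There are $q,C$, depending only on $r,a,\varepsilon$, such that any $r$-local functions $F_1,\dots,F_M$ on $\Sigma^N$ with $N\le c/2$ satisfy*

$$\mathrm{Rad}(F)\le\varepsilon\sum_s(1+\Lambda(F_s))+CK_q(c).$$

*Proof.* Delete from $F_s$ every term that involves a coordinate $j$ with $\nu_s(j\in S_\omega)>1/(\varepsilon N)$. The deleted mass is at most $\varepsilon\Lambda(F_s)$. Call the result $F_s'$, with measure $\nu_s'$. Then $\varepsilon\nu'_s(j\in S_\omega)\le1/N$ for all $j$. Hence $\varepsilon\nu_s'$ has mass at most one, and $\mathrm{Rad}(F')\le M/\varepsilon$. It suffices to show that $\mathrm{Rad}(F')>\varepsilon M$ implies $M\le C'K_q(c)$.

Let $z^\sigma$ maximize $\sum_s\sigma_sF'_s$. Take independent uniformly random maps $h_j:\Sigma\to\{\pm1\}$, and encode $\sigma$ by $(h_j(z^\sigma_j))_{j\le N}$. Decoder $s$ draws $\omega$ with probability $\varepsilon\nu_s'(\omega)$, reads the bits $b_j$ for $j\in S_\omega$, and outputs a sign with mean

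$$2^{-ar}\sum_{u\in\Sigma^{S_\omega}}f_\omega(u)\prod_{j\in S_\omega}h_j(u_j)b_j\ \in[-1,1].$$

With the remaining probability it outputs a fair sign.

On the codeword of $\sigma$, averaging over $h$ leaves only the term $u=z^\sigma_{S_\omega}$. The mean output is therefore $\varepsilon2^{-ar}F_s'(z^\sigma)$. If $\mathrm{Rad}(F')>\varepsilon M$, some choice of $h$ satisfies the Fact with $\eta=\varepsilon^22^{-ar-1}$. This gives $M\le C'K_q(c)$. ∎

We next use a tensor power of the Hadamard code. It encodes $h^d$ bits, viewed as the coefficients of a $d$-linear form $W$ on $(\mathbb F_2^h)^d$, by the table of all $2^{dh}$ values of $W$. For any $v_1,\dots,v_d$, the coefficient with index $(i_1,\dots,i_d)$ equals

$$\sum_{b\in\{0,1\}^d}W(v_1+b_1\boldsymbol e_{i_1},\dots,v_d+b_d\boldsymbol e_{i_d}).$$

Choosing the $v_l$ uniformly recovers each bit from $2^d$ queries, each of which is uniform. For $d=2$ this is a $(4,1/16,1/4)$-LDC, so

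$$\log^2c=O(K_{16}(c)).\tag{A.1}$$

The next lemma shows that functions with well spread sets $S_\omega$ have much smaller complexity. Its proof combines subsampling, as in Katz & Trevisan (2000), with a grouping of symbols in the spirit of Alon et al. (1995).

**Lemma 2.** *There are $q,C,L_0$, depending only on $r,a,\varepsilon$, with the following property. Let $L\in[L_0,2\log c]$ be an integer and $\lambda=e^{-L/8}$. Let $F_1,\dots,F_M$ be $r$-local on $\Sigma^c$, with probability measures $\nu_s$ satisfying*

$$E_{\omega,\omega'\sim\nu_s}\lambda^{-|S_\omega\cap S_{\omega'}|}\le1+\frac{L^3}{\lambda c}\tag{A.2}$$

*for independent $\omega,\omega'$. Then $\mathrm{Rad}(F)\le\varepsilon M+CK_q(c)/L^4$.*

*Proof.* We take $L_0$ large enough for each inequality below. Put $N=\lfloor\lambda c/L^3\rfloor$. Since $c\ge e^{L/2}$, we have $N\ge L^2$ and $\lambda c/N\le2L^3$.

*Thinning.* Keep each coordinate independently with probability $\lambda$, and place each kept coordinate in one of $N$ bins, independently and uniformly. Let $\zeta_\omega=\lambda^{-|S_\omega|}I(S_\omega\text{ is kept})$. Then

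$$E\zeta_\omega=1,\qquad \mathrm{cov}(\zeta_\omega,\zeta_{\omega'})=\lambda^{-|S_\omega\cap S_{\omega'}|}-1\ge0.$$

By (A.2), replacing $\nu_s(\omega)$ by $\zeta_\omega\nu_s(\omega)$ gives an unbiased estimate of $F_s(z)$ with variance at most $1/N\le L^{-2}$.

Now delete the terms that meet a bin holding more than $L^4$ coordinates. Given that $S_\omega$ is kept, and given its bins, each of those bins has expected size at most $r+2L^3\le3L^3$. By Markov's inequality, the expected deleted mass is at most $3r/L$.

Call the result $\tilde F_s$, with measure $\tilde\nu_s$. For each fixed $z$ we have $E|\tilde F_s(z)-F_s(z)|\le4r/L\le\varepsilon/2$. The maximizers of $\sum_s\sigma_sF_s$ do not depend on the thinning, so

$$\mathrm{Rad}(F)\le\varepsilon M/2+E\,\mathrm{Rad}(\tilde F).\tag{A.3}$$

*Loads.* Let $\Lambda_s=N\sum_{v\le N}\tilde\nu_s(S_\omega\text{ meets bin }v)^2$. Consider $\zeta_\omega\zeta_{\omega'}$ times the number of bins met by both $S_\omega$ and $S_{\omega'}$. Its expectation is at most $r^2/N$ if the two sets are disjoint. Otherwise it is at most

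$$r\lambda^{-|S_\omega\cap S_{\omega'}|}\le2r\big(\lambda^{-|S_\omega\cap S_{\omega'}|}-1\big).$$

Thus (A.2) gives $E\Lambda_s\le r^2+2r\le3r^2$.

*Packing.* Fix the thinning, and consider $L^4$ arbitrary points $z^1,\dots,z^{L^4}\in\Sigma^c$. In a bin of size at most $L^4$, their symbols occupy at most $aL^8\le L^9$ bits. Encode these bits by the tensor code with $d=18$ and $h=\lceil\sqrt L\rceil$, and use the zero table for larger bins. The total length is $N'=2^{18h}N\le c/2$.

Define $G_{s,p}$ on $\{0,1\}^{N'}$ by evaluating each term of $\tilde F_s$ on the locally decoded symbols of $z^p$ and averaging over the decoding randomness. On encoded words it equals $\tilde F_s(z^p)$. It is $r'$-local with $r'=2^{18}ra$. A position in table $v$ is read with mass at most $r'2^{-18h}\tilde\nu_s(S_\omega\text{ meets }v)$, so $\Lambda(G_{s,p})\le r'^2\Lambda_s$.

The points $z^p$ can be optimized separately. Lemma 1 with accuracy $\varepsilon'$ therefore yields

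$$L^4\,\mathrm{Rad}(\tilde F)\le\mathrm{Rad}(G)\le\varepsilon'L^4\sum_s(1+r'^2\Lambda_s)+CK_q(c).$$

Take $\varepsilon'=\varepsilon/(2+6r^2r'^2)$, average over the thinning, and use (A.3). ∎

The last lemma passes from scores to a finite alphabet.

**Lemma 3.** *For $s\le M$ and $g\in\mathcal G_B$, let*

$$F_s(g)=\sum_\omega\nu_s(\omega)f_\omega\big((g(\tilde{\boldsymbol x}_\omega,j))_{j\in S_\omega}\big),$$

*where the $\nu_s$ are finitely supported probability measures, $1\le|S_\omega|\le r$, and each $f_\omega$ is bounded by one and $1$-Lipschitz in the $\ell_1$ norm. Then each $\boldsymbol w_j$ can be restricted to a set of at most $2^a$ vectors, with $a=a(r,B,\varepsilon)$, so that $\mathrm{Rad}(F)$ decreases by at most $\varepsilon M$.*

*Proof.* Let $\varrho_j$ be the measure that puts mass $\nu_s(\omega)$ at $\tilde{\boldsymbol x}_\omega$ for each $(s,\omega)$ with $j\in S_\omega$. These measures have total mass at most $rM$.

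Under a nonzero $\varrho_j$, normalized to be a probability, the second moment operator of $\phi$ has trace at most one. Projecting $\boldsymbol w_j$ onto its top $d$ eigenvectors therefore changes the score by at most $B/\sqrt d$ in $L_2$. Take $d=\lceil(2rB/\varepsilon)^2\rceil$, and round the projection to an $\varepsilon/(2r)$-net of the $d$-dimensional ball of radius $B$. The $L_1$ error is at most $\varepsilon/r$. Hence the rounded score $g'$ satisfies $\sum_s|F_s(g)-F_s(g')|\le\varepsilon M$. ∎

Indexing each restricted set by $\Sigma$, with repetitions if necessary, makes the $F_s$ into $r$-local functions on $\Sigma^c$.

## B. The upper bound in Theorem 1

### B.1. Proof of Proposition 1

Since $\Pi$ preserves supports, $\boldsymbol A'\le\boldsymbol A$. For large $L$ we have $L^2\le e^{L/4}$, so

$$e^{-L/2}\boldsymbol A'\le e^{-L/4}\sum_t\boldsymbol Q_t\le L^{-2}\sum_t\boldsymbol Q_t\in\mathcal S.$$

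Thus $\boldsymbol A'$ has level $L/2$. Put $\mu_t=|\mathcal I_t|/n$. Every $\boldsymbol P_t$ lies in $\mathcal S$ and has entries below $e^{-L/4}$, so

$$\pi_{ij}\le L(P_t)_{ij}\le Le^{-L/4}.\tag{B.1}$$

*Step 1: a potential.* Fix any sample and any $g_1,g_2,\dots$. Let $\boldsymbol Y_t\in\mathcal S$ be the label matrix with the rows outside $\mathcal I_t$ set to zero. Let $\Phi_t=\mathrm{KL}(\boldsymbol Y_t,\boldsymbol P_t)\ge0$. Then $\Phi_1\le L$.

By (2) and $e^u\le1+2u$ on $[0,1]$, the multiplicative update turns a row sum $|P_i|$ into at most

$$e^{-\varepsilon}\{(1+\varepsilon)|P_i|+2/L\}\le|P_i|+2/L.$$

The update therefore changes the potential by at most $-F_t(g_t)+\varepsilon\mu_t+2/L$. Standardization does not increase it, by (1). Removing the marked entries deletes nonnegative terms. Summing over the $L^2$ rounds gives

$$EF_\tau(g_\tau)\le\varepsilon E\mu_\tau+3/L.\tag{B.2}$$

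*Step 2: estimation.* Condition on the source samples used before round $t$, so that $\boldsymbol P_t$ is a fixed function of the covariates. Let $F^s$ and $\mu^s$ be the values of $F_t$ and $\mu_t$ on the $s$-th fresh sample.

If $\mu^s>1/L$, then $F^s/\mu^s$ has the form in Lemma 3 with $r=k+1$. Here $\omega=(i,J_1,\dots,J_k)$ with $i$ uniform on $\mathcal I_t$, and $S_\omega$ consists of $y_i$ and the non-dummy competitors.

To check (A.2), fix $S'\subset[c]$ with $|S'|\le r$, and put $b_i=k\lambda^{-1}\sum_{j\in S'}\pi_{ij}$. By (B.1), $b_i\le r^2Le^{-L/8}\le1$ for large $L$. Hence

$$E\big(\lambda^{-|S_\omega\cap S'|}\mid i\big)\le\Big(1+\frac{I(y_i\in S')}{\lambda}\Big)\Big(1+\frac{b_i}k\Big)^k\le1+\frac{3I(y_i\in S')}\lambda+2b_i.$$

Since $|\mathcal I_t|>n/L$, the column constraints on $\boldsymbol Y$ and $\boldsymbol P_t$ give

$$\Pr(y_i\in S')\le r\kappa L/c,\qquad Eb_i\le kr\kappa L^2/(\lambda c).$$

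So (A.2) holds once $L\ge3r^2\kappa$.

By Lemmas 2 and 3, any $M'$ of these normalized functions have complexity at most $2\varepsilon M'+CK_q(c)/L^4$. Use this $C$ in the definition of $M$, and write

$$F^s=\int_0^1I(\mu^s>v)\,\frac{F^s}{\mu^s}\,dv,$$

with $0/0=0$. Apply the trivial bound $M$ for $v\le1/L$ and the preceding bound for $v>1/L$. This gives

$$\mathrm{Rad}(F^1,\dots,F^M)\le\frac ML+2\varepsilon\sum_s\mu^s+\frac{CK_q(c)}{L^4}\le\frac{2M}L+2\varepsilon\sum_s\mu^s.$$

By symmetrization, the expected supremum over $\mathcal G_B$ of the empirical mean of $F_t$ minus its population mean is at most $4/L+4\varepsilon E\mu_t$. The choice of $g_t$ then implies, for each fixed $g$,

$$EF_t(g)\le EF_t(g_t)+4\varepsilon E\mu_t+5/L.\tag{B.3}$$

*Step 3: margins.* By (B.1), some competitor equals $y_i$ with probability at most $kLe^{-L/4}\le1/L$. Otherwise the score of $y_i$ exceeds those of all competitors by at least $r_g(\tilde{\boldsymbol x}_i,y_i)$. Thus

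$$\frac1n\sum_{i\in\mathcal I_t}\psi(r_g(\tilde{\boldsymbol x}_i,y_i))\le F_t(g)+\frac1L.$$

Averaging over $t$ and using (B.2) and (B.3) proves (3). ∎

### B.2. Proof of Theorem 1(a)

Enlarge the constants so that $q\ge16$ and $L_0\ge9/\varepsilon$ is a power of two. Let $L_1$ be the least power of two that is at least $\max(L_0,\log c)$. Starting from the list of all labels, run Algorithm 1 on fresh samples at $L=L_1,L_1/2,\dots,2L_0$. No run is needed if $L_1=L_0$, and otherwise $L_1\le2\log c$. By (A.1), the number of domains used is at most

$$\sum_L\big(CK_q(c)/L+L^2\big)=O(K_q(c)).$$

Let $\boldsymbol A$ be the final list, of level $L_0$. An observation is dropped at most once, so summing (3) gives

$$E\,\frac1n\sum_iA_{i,y_i}\psi(r_g(\tilde{\boldsymbol x}_i,y_i))\ge1-R_\ell(g)-6\varepsilon\qquad\text{for all } g\in\mathcal G_B.\tag{B.4}$$

Put $S_i=\{y_i\}\cup\{j:A_{ij}=1\}$ and, with $\max\emptyset=-\infty$,

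$$V(g)=\frac1n\sum_iA_{i,y_i}\,\psi\Big(g(\tilde{\boldsymbol x}_i,y_i)-\max_{j\in S_i\setminus\{y_i\}}g(\tilde{\boldsymbol x}_i,j)\Big).$$

This has the form in Lemma 3 with $r=\lceil e^{L_0}\rceil+1$. Each class lies in at most a fraction $r\kappa/c$ of the sets $S_i$. After applying Lemma 3, merge the classes into $\lfloor c/2\rfloor$ groups of size at most three, and treat each group as one coordinate. The loads are then at most $9r^2\kappa^2$.

Lemma 1 with accuracy $\varepsilon/(1+9r^2\kappa^2)$ bounds the complexity on any $M$ samples by $2\varepsilon M+C'K_{q'}(c)$. Take $M=\lceil C'K_{q'}(c)/\varepsilon\rceil$ fresh samples, and let $\hat g$ maximize the empirical mean of $V$ within $\varepsilon$. Symmetrization gives $EV(\hat g)\ge EV(g)-7\varepsilon$.

Predict the listed label with the largest $\hat g$-score, and any label if the list is empty. The accuracy is at least $V(\hat g)$, while $EV(g)$ is at least the left side of (B.4). Therefore $R(\hat f)\le R_B^*+13\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

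## C. The lower bound in Theorem 1

Both lower bounds are constructed with linear scores $\langle\boldsymbol w_j,\boldsymbol x\rangle$ on a Euclidean unit ball. They transfer to the Gaussian product kernel

$$\bar k(\tilde{\boldsymbol x},\tilde{\boldsymbol x}')=e^{-\|\boldsymbol\mu-\boldsymbol\mu'\|^2/2}\,e^{-\|\boldsymbol x-\boldsymbol x'\|^2/2},$$

where $\boldsymbol\mu$ is the Gaussian mean embedding of $\hat P_X$. Indeed, the function $e^{1-\|\boldsymbol\mu\|^2/2-\|\boldsymbol x\|^2/2}\langle\boldsymbol w,\boldsymbol x\rangle$ has kernel norm at most $e\|\boldsymbol w\|$. Its prefactor is at least one and is common to all classes, so the margin loss does not increase.

*Step 1: disjoint decoding sets.* We use the argument of Katz & Trevisan (2000). Let $\mathsf C$ be the given code, of length $N$, and let $\sigma$ be a uniform message. Call a nonempty set $S$ of at most $q$ positions *good for $t$* if some $d_{t,S}:\{\pm1\}^S\to[-1,1]$ satisfies

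$$E\,\sigma_t\,d_{t,S}(\mathsf C(\sigma)_S)\ge2\eta.$$

Let $\mathcal M_t$ be a maximal family of disjoint good sets. Suppose its union has at most $\delta N$ positions, and overwrite those positions by $+1$. The decoder still has correlation at least $2\eta$ with $\sigma_t$, and so it does for some fixed query set. The part of that set outside the union is then good, contradicting maximality. Hence $|\mathcal M_t|\ge\delta N/q$.

Concatenate $\lfloor c/(2N)\rfloor$ copies of the codeword and of these families. This gives a word $z=z(\sigma)$ of length $N'\in[c/4,c/2]$, and families with $|\mathcal M_t|\ge\delta c/(4q)$.

*Step 2: the domains.* Index $2N'$ classes by $(j,s)\in[N']\times\{\pm1\}$. Give each of them two covariate coordinates $(j,s,\pm1)$. With $B_0=(q+1)^{3/2}$, the benchmark score has

$$\boldsymbol w_{(j,s)}=B_0\,\boldsymbol e_{(j,s,z_j)}.$$

An *idle* class is a point mass at $B_0^{-1}(\boldsymbol e_{(j,s,1)}+\boldsymbol e_{(j,s,-1)})$, where it has margin one. The remaining $c-2N'$ classes receive their own coordinates in the same way, with $z_j=1$, and are always idle.

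Fix $\gamma\in(0,1/2]$. To generate a domain given $\sigma$, draw $t$ uniformly from $[K]$ and a sign $\xi$ with mean $\gamma\sigma_t$. Independently for each $S=\{j_1,\dots,j_r\}\in\mathcal M_t$, draw a uniform $u\in\{\pm1\}^r$, a sign $\theta$ with mean $d_{t,S}(u)$, and a fair sign $\theta'$. For $b=\pm1$, put

$$\boldsymbol x_{S,b}=B_0^{-1}\Big(\boldsymbol e_{(j_1,b\theta,u_1)}+\sum_{l=1}^r(l+1)\,\boldsymbol e_{(j_l,b\theta',-u_l)}\Big),$$

which has norm at most one. For $j\in S$, class $(j,s)$ is a point mass at $\boldsymbol x_{S,s\xi}$. All other classes are idle. Each of the two points of $S$ carries $r$ classes whatever $\xi$ is, so the unlabeled sample contains no information on $\xi$ beyond $t$.

*Step 3: the benchmark.* Consider the scores at $\boldsymbol x_{S,b}$. If $z_S=u$, only class $(j_1,b\theta)$ has a nonzero score, equal to one. Otherwise, let $l$ be the largest index with $z_{j_l}\ne u_l$. Then class $(j_l,b\theta')$ scores $l+1$, and all others score at most $l$.

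So the winner always has margin at least one. Its sign is $b\hat\theta$, where $\hat\theta=\theta$ if $z_S=u$ and $\hat\theta=\theta'$ otherwise. The classes located at $\boldsymbol x_{S,b}$ are $(j,b\xi)$ for $j\in S$. Thus two of the $2r$ classes have zero margin loss when $\hat\theta=\xi$.

Given $\sigma$ and $t$, the signs $\hat\theta$ and $\xi$ are independent, and $\hat\theta$ has mean $2^{-r}d_{t,S}(z_S)$. Averaged over $\sigma$, the set $S$ therefore contributes to $1-R_\ell$ at least

$$\frac{1+E\hat\theta\xi}{c}\ge\frac{1+\gamma\beta}{c},\qquad\text{where }\beta=2^{1-q}\eta.\tag{C.1}$$

*Step 4: an arbitrary procedure.* Reveal all the variables drawn for the source domains, and all those drawn for the target except $\xi$. Let $\bar\sigma_t$ be the posterior mean of $\sigma_t$. An observation at $\boldsymbol x_{S,b}$ has label $(j,s)$, for $j\in S$, with posterior probability $(1+sb\gamma\bar\sigma_t)/(2r)$. So $S$ contributes at most $(1+\gamma E|\bar\sigma_t|)/c$ to the expected accuracy.

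Now $E|\bar\sigma_t|$ is the total variation distance between the laws of the source variables given $\sigma_t=1$ and given $\sigma_t=-1$. By convexity, their Kullback–Leibler divergence is at most

$$\frac mK\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}K.$$

Pinsker's inequality gives $E|\bar\sigma_t|\le\gamma\sqrt{2m/K}$. Choose $\gamma=(\beta/4)\min(1,\sqrt{K/m})$, so that $E|\bar\sigma_t|\le\beta/2$.

The benchmark has no loss on idle classes. By (C.1), the excess risk averaged over $\sigma$ is therefore at least

$$\frac{\delta}{4q}\cdot\frac{\gamma\beta}2=\frac{\delta\eta^2}{8q\,4^q}\min\Big(1,\sqrt{K/m}\Big).$$

Some $\sigma$ attains this value. Since $eB_0\le B$, Theorem 1(b) follows. ∎

## D. Proof of Theorem 2

### D.1. Upper bound

The procedure plays a standardized maximal lottery (Fishburn, 1984) inside an approachability argument (Blackwell, 1956), after a polynomial lifting as in Shalev-Shwartz et al. (2011). The use of operator norms parallels the bound for two-query LDCs of Kerenidis & de Wolf (2004).

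Let $\chi(u)=\max(-1,\min(1,u))$. Since $\chi\ge1-2\ell$ and $\chi(0)=0$, every label $j$ satisfies

$$I(j\ne y)\le\chi\big(g(\tilde{\boldsymbol x},y)-g(\tilde{\boldsymbol x},j)\big)+2\ell(r_g(\tilde{\boldsymbol x},y)).\tag{D.1}$$

Choose an odd polynomial $h$, of degree $d$, within $\varepsilon$ of $\chi$ on $[-2B,2B]$. Expand

$$h(u-v)=\sum_{a,b=0}^d\beta_{ab}(u/B)^a(v/B)^b,\qquad\beta_{ab}=-\beta_{ba}.$$

On the direct sum of the tensor powers of the feature space, of orders $0,\dots,d$, define

$$\Psi(\boldsymbol w)=\bigoplus_{a=0}^d(\boldsymbol w/B)^{\otimes a},\qquad \boldsymbol T(\tilde{\boldsymbol x})=\sum_{a,b}\beta_{ab}\,\phi(\tilde{\boldsymbol x})^{\otimes a}\big(\phi(\tilde{\boldsymbol x})^{\otimes b}\big)^T.$$

The operator $\boldsymbol T$ is antisymmetric, has trace norm at most $C_0=\sum|\beta_{ab}|$, and satisfies $\langle\Psi(\boldsymbol w),\boldsymbol T\Psi(\boldsymbol w')\rangle=h(\langle\boldsymbol w-\boldsymbol w',\phi\rangle)$.

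Let $\mathcal S_1$ consist of the matrices in $\mathcal S$ with all row sums equal to one. For $\boldsymbol Q,\boldsymbol P\in\mathcal S_1$, with rows $Q_i,P_i$ written as column vectors, put

$$\boldsymbol G(\boldsymbol Q,\boldsymbol P)=\frac cn\sum_i(Q_iP_i^T-P_iQ_i^T)\otimes\boldsymbol T(\tilde{\boldsymbol x}_i).$$

For $g\in\mathcal G_B$, the vector $\boldsymbol v=c^{-1/2}\sum_j\boldsymbol e_j\otimes\Psi(\boldsymbol w_j)$ has $\|\boldsymbol v\|^2\le d+1$, and

$$\langle\boldsymbol v,\boldsymbol G(\boldsymbol Y,\boldsymbol P)\boldsymbol v\rangle=\frac2n\sum_{i,j}P_{ij}\,h\big(g(\tilde{\boldsymbol x}_i,y_i)-g(\tilde{\boldsymbol x}_i,j)\big).\tag{D.2}$$

The operator $\boldsymbol G$ is symmetric with trace norm at most $2cC_0$. By the column constraints, the norms of the blocks in each block row sum to at most $2\kappa C_0$. The Schur test bounds its operator norm by the same number. Hence its Schatten norm of order $p=2+\log c$ satisfies $\|\boldsymbol G\|_p\le2e\kappa C_0$.

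For $p\ge2$, the smoothness inequality of Ball et al. (1994) gives

$$\tfrac12\big(\|\boldsymbol Z+\boldsymbol G\|_p^2+\|\boldsymbol Z-\boldsymbol G\|_p^2\big)\le\|\boldsymbol Z\|_p^2+(p-1)\|\boldsymbol G\|_p^2.$$

If $\nabla$ is a subgradient of $\|\cdot\|_p^2$ at $\boldsymbol Z$, then $\|\boldsymbol Z-\boldsymbol G\|_p^2\ge\|\boldsymbol Z\|_p^2-\nabla(\boldsymbol G)$. Therefore

$$\|\boldsymbol Z+\boldsymbol G\|_p^2\le\|\boldsymbol Z\|_p^2+\nabla(\boldsymbol G)+2p\|\boldsymbol G\|_p^2.\tag{D.3}$$

Start from $\boldsymbol Z_0=0$, and let $\nabla_s$ be a subgradient at $\boldsymbol Z_{s-1}$. For any covariates, the payoff $\nabla_s(\boldsymbol G(\boldsymbol Q,\boldsymbol P))$ is bilinear on $\mathcal S_1\times\mathcal S_1$ and vanishes when $\boldsymbol Q=\boldsymbol P$. By the minimax theorem, some $\boldsymbol P_s$ makes it nonpositive for all $\boldsymbol Q$. The rule $\boldsymbol P_s$ depends only on these covariates and on the first $s-1$ source samples.

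Evaluate this rule on source sample $s$ and set $\boldsymbol Z_s=\boldsymbol Z_{s-1}+\boldsymbol G(\boldsymbol Y,\boldsymbol P_s)$. By (D.3), $\|\boldsymbol Z_m\|_p\le2e\kappa C_0\sqrt{2pm}$.

On the target, choose $s$ uniformly from $[m]$ and draw each label from the corresponding row of $\boldsymbol P_s$. Rule $s$ has the same expected error on the target as on source sample $s$. So (D.1) and (D.2) give

$$R(\hat f)\le2R_\ell(g)+\varepsilon+\frac{d+1}{2m}E\|\boldsymbol Z_m\|_p\le2R_\ell(g)+\varepsilon+C\sqrt{\frac{\log c}m}$$

for every $g\in\mathcal G_B$. ∎

### D.2. Lower bound

Let $K=\lfloor\log c/\log H\rfloor$, and let $\sigma\in\{\pm1\}^K$ be uniform. Identify a fraction $f\ge1/2$ of the classes with disjoint copies of $\mathbb Z_H^K$. For such a class $v$, let $z_v\in\{0,\dots,H-1\}$ be the residue of $\sum_t\sigma_tv_t$ modulo $H$. Put $z_v=0$ for the other classes. The benchmark has

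$$\boldsymbol w_v=2\,\boldsymbol e_v\otimes(H,z_v),$$

so $e\|\boldsymbol w_v\|\le8H\le B$. An idle class sits at $\boldsymbol e_v\otimes(1,0)$ and has zero margin loss.

Let $\gamma=\min(1,K/(2m))$. With probability $1-\gamma$, all classes of a domain are idle. Otherwise, draw $t$ uniformly from $[K]$. Within each copy, pair every $v$ having $v_t$ even with the class $v'$ obtained by adding one to $v_t$. Put

$$\boldsymbol x_{v,b}=\tfrac12(\boldsymbol e_v+\boldsymbol e_{v'})\otimes(1,b),\qquad b=\pm1.$$

Class $v'$ is a point mass at $\boldsymbol x_{v,\sigma_t}$, class $v$ is a point mass at $\boldsymbol x_{v,-\sigma_t}$, and unpaired classes are idle.

At $\boldsymbol x_{v,b}$, the two paired classes score $H+bz_v$ and $H+bz_{v'}$, and all others score zero. Both paired classes therefore have margin one whenever $z_{v'}-z_v=\sigma_t$ as integers. This fails for at most one of the $H/2$ pairs on each line in direction $t$. Hence $R_B^*\le2\gamma f/H$.

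Given the target's index $t$, that index is absent from the sources with probability at least $1-\gamma m/K\ge1/2$. In that case $\sigma_t$ is independent of everything observed, because changing it only exchanges the labels within the pairs. Any procedure then misclassifies half of the paired observations on average. Averaging over $\sigma$,

$$R(\hat f)-\alpha R_B^*\ge\gamma f\Big(\frac14-\frac{2\alpha}H\Big)\ge\frac\gamma{16}\ge\frac1{32}\min\Big(1,\frac Km\Big).$$

Some $\sigma$ attains this value, which proves Theorem 2(b). ∎
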